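# Jackknife+ Under Feedback Covariate Shift: A Counterexample and a Short Proof of Corrected Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

JAW-FCS is a weighted jackknife+ interval for feedback covariate shift (FCS), in which the training data determine the distribution of the test input. The main theorem of the paper that introduced it asserts coverage at least $1-2\alpha$ under absolute continuity alone. **That theorem is false as stated, so it has no proof at full strength.** On a three-point input space, with likelihood ratios at most 3, coverage can be arbitrarily close to zero. We show that the guarantee $1-2\alpha$ does hold, under the original hypotheses, after one explicit correction to the quantile level. The correction keeps the weights, needs no further model fits, and vanishes under standard covariate shift. The proof is self-contained and takes under a page: one inequality for pairs of points, one sum, and one change of measure. We also prove guarantees for the uncorrected interval when the feedback is stable.

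## 1. Introduction

**Predictive inference when the data choose the test point.** In experimental design, a model fitted to past measurements selects the next input to measure. The test point is then neither independent of the training data nor exchangeable with them. Fannjiang et al. (2022) gave a valid conformal method for this setting, but it refits the model for every candidate label. The manuscript *Efficient Distribution-Free Predictive Inference for Standard and Feedback Covariate Shift*, which we call the source paper, proposes JAW-FCS, which needs only $n$ leave-one-out fits. Its Theorem 3.1 claims coverage $1-2\alpha$.

**Why the claim needs a correction.** A jackknife+ argument compares the $n+1$ points in pairs. Under FCS, each pair should be weighted by the product of two likelihood ratios, each computed with one point removed. One of these ratios depends on the unknown test label. JAW-FCS substitutes ratios computed with both points removed. Nothing in the hypotheses makes the substitutes close to the true ratios, and we show that the difference can destroy coverage.

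**Why a cheap correction exists.** The shortfall in the weight of a pair can be divided between its two members, using $dd'\le (d^2+d'^2)/2$. The test point's share can be computed without its label. Subtracting that share from the error budget restores the guarantee.

*Table 1. Coverage of the JAW-FCS interval. Absolute continuity is assumed throughout.*

| Quantile level | Further assumption | Coverage | Result |
|---|---|---|---|
| $\alpha$ (original) | none | can be arbitrarily close to $0$ | Theorem 3.1 |
| $\widehat\alpha$ (corrected) | none | $\ge 1-2\alpha$ | Theorem 3.4 |
| $\alpha$ | standard covariate shift | $\ge 1-2\alpha$ | Remark 3.5 |
| $\alpha$ | one point changes ratios by a factor $\le\kappa$ | $\ge 1-2\kappa^4\alpha$ | Theorem 4.1 |
| $\alpha$ | ratios bounded and stable on average | $\ge 1-2\alpha-o(1)$ | Theorem 4.2 |

We make three contributions:

- We disprove the source paper's main theorem and identify a step of its proof that fails.
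- We give a short proof of a corrected theorem with the same hypotheses, the same bound and the same number of fits.
- We give stability conditions under which the original interval retains a guarantee.

## 2. Background and Related Work

### 2.1. Standard and Feedback Covariate Shift

Write $N=n+1$ and $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$. Under FCS,

$$
Z_1,\dots,Z_n\overset{\text{i.i.d.}}{\sim}P_X\times P_{Y|X},
\qquad
Z_N\mid Z_{1:n}\sim \widetilde P_{X;Z_{1:n}}\times P_{Y|X}. \tag{1}
$$

As in the source paper, datasets $D$ are multisets. Thus neither the design distribution $\widetilde P_{X;D}$ nor the fitted predictor $\widehat\mu_D=\mathcal A(D)$ depends on the order of the data. All maps are measurable.

We assume $\widetilde P_{X;D}\ll P_X$ for every $D$, and fix a finite version of the likelihood ratio

$$
w(x;D)=\frac{\mathrm d\widetilde P_{X;D}}{\mathrm dP_X}(x).
$$

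Standard covariate shift (SCS) is the case $w(x;D)=w(x)$.

### 2.2. JAW-FCS and Its Claimed Guarantee

Let $Z_{-j}$ be the training set without point $j$, with $Z_{-N}=Z_{1:n}$. For $j=1,\dots,N$, put

$$
v=w(X_N;Z_{1:n}),\qquad a_j=w(X_N;Z_{-j}),\qquad b_j=w(X_j;Z_{-j}),\qquad M=\sum_{j=1}^N a_jb_j .
$$

Note that $a_N=b_N=v$. Under (1) we have $v>0$, and hence $M>0$, almost surely.

For $j\le n$, let $L_j\le U_j$ be the two numbers

$$
\widehat\mu_{Z_{-j}}(X_N)\mp\big|Y_j-\widehat\mu_{Z_{-j}}(X_j)\big| ,
$$

and let $L_N=-\infty$ and $U_N=+\infty$. The JAW-FCS interval at level $\beta\in(0,1)$ is

$$
\widehat C_\beta=\Big[\,Q_\beta\Big(\sum_{j=1}^N\frac{a_jb_j}{M}\,\delta_{L_j}\Big),\ \ Q_{1-\beta}\Big(\sum_{j=1}^N\frac{a_jb_j}{M}\,\delta_{U_j}\Big)\Big], \tag{2}
$$

where $Q_\beta(F)=\inf\{t:F([-\infty,t])\ge\beta\}$. For $\beta\le0$ we set $\widehat C_\beta=\mathbb R$.

The source paper's Theorem 3.1 claims that, in the setting of Section 2.1,

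$$
\mathbb P\{Y_N\in\widehat C_\alpha\}\ge1-2\alpha\qquad\text{for all }\alpha\in(0,1). \tag{$\star$}
$$

Its display (7) interchanges the two infinite atoms. This is evidently a misprint, since its proof places them as in (2). The interval as printed is contained in (2), so our counterexample applies to both readings.

JAW-FCS was published in Prinster et al. (2023). Our statements and numbering concern the anonymous manuscript, which we have not compared line by line with the published text.

### 2.3. Coverage Proofs for the Jackknife+

Barber et al. (2021) proved the bound $1-2\alpha$ for exchangeable data. They compare leave-two-out residuals in a tournament and count the "strange" points, which win almost all their games. Barber et al. (2023) prove a weighted form of this count, which they attribute to Lei and Candès. Prinster et al. (2022) introduced JAW, the weighted jackknife+ for SCS.

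More recently, Bhattacharyya et al. (2026) extended the tournament argument to approximations of full conformal prediction, and Gasparin (2026) derived the jackknife+ bound from a comparison in decreasing convex order. Both assume exchangeability.

We take the leave-two-out comparison from Barber et al. (2021). The double sum in Lemma A.1 is the usual weighted tournament count, applied to a more general array.

### 2.4. Likelihood-Ratio Weights

Tibshirani et al. (2019) handle SCS by conditioning on the unordered sample and computing the probability that each point is the test point. Fannjiang et al. (2022) carry out this computation under FCS. The quantities $v_i$ in Appendix A are their weights before normalization.

We use a direct change of measure with unnormalized weights. Such weights appear in the importance-sampling tests of Harrison (2012) and in unnormalized weighted conformal prediction (Barber & Tibshirani, 2025, Section 6.1).

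For SCS, the shortest earlier route we know combines the conditioning argument with the weighted tournament count. Our proof replaces the conditioning and its sums over permutations by a one-line identity. It reaches general FCS with one further inequality, (8). We have not found that inequality, the resulting correction, or a counterexample to $(\star)$ in earlier work.

## 3. JAW-FCS: Counterexample and Correction

### 3.1. Failure of the Claimed Guarantee

Let $P_X$ be uniform on $\{-1,0,1\}$, let $Y=X$, and let $\widehat\mu_D\equiv0$. Fix $\eta\in(0,1)$ and define

$$
h(D)=(-1)^{\#\{\text{points of }D\text{ with nonzero label}\}},
\qquad
\widetilde P_{X;D}=\eta\,\delta_0+(1-\eta)\,\delta_{h(D)}. \tag{3}
$$

This rule is symmetric in the data and has $w\le3$, so it meets every hypothesis of $(\star)$.

**Theorem 3.1.** *In this model, for every $n$ and every $\alpha\in(0,1)$,*

$$
\mathbb P\{Y_N\in\widehat C_\alpha\}\le\eta+\mathbb P\Big\{B\le\frac{(1-\alpha)(1-\eta)}{\alpha\eta}\Big\},
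\qquad B\sim\mathrm{Binomial}(n,\tfrac13). \tag{4}
$$

*The right side tends to $\eta$ as $n\to\infty$. Since $\eta$ is arbitrary, $(\star)$ fails for every $\alpha<1/2$.*

*Proof.* Let $B$ count the training points with label zero. With probability $1-\eta$ we have $X_N=h(Z_{1:n})$. On this event $|Y_N|=1$ and $v=3(1-\eta)$, and the training points are of two kinds.

- If $X_j\ne0$, deleting point $j$ flips $h$, so $a_j=0$.
- If $X_j=0$, then $a_j=3(1-\eta)$, $b_j=3\eta$ and $L_j=U_j=0$.

Each distribution in (2) therefore puts mass

$$
q=\frac{1-\eta}{1-\eta+\eta B}
$$

on its infinite atom and the remaining mass on $0$. If $B$ exceeds the threshold in (4), then $q<\alpha$. In that case $\widehat C_\alpha=\{0\}$, which misses $Y_N$. ∎

For example, take $n=192$ and $\alpha=0.1$, as in the source paper's protein experiments, and let $\eta=1/4$. The threshold in (4) is $27$, while $B$ has mean $64$ and variance $128/3$. By Chebyshev's inequality, coverage is at most

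$$
\frac14+\frac{128/3}{37^2}<0.29,
$$

against a claimed $0.8$.

**Remark 3.2 (A step that fails).** Step 2.2 of the source paper's proof asserts that the test point and each training point are equally likely to be strange. In the numerical example, a point with label zero has residual zero and wins no game. A training point is thus strange with probability at most $2/3$. By Step 3 of the same proof, the test point is strange whenever it is uncovered, which has probability above $0.71$.

**Remark 3.3 (Exponential tilting).** The failure does not depend on having zero weights. It also occurs for designs of the form $\widetilde P_{X;D}\propto\exp(\lambda\widehat\mu_D)$, the form used in the source paper's experiments. See Appendix A.5.

### 3.2. Coverage with a Corrected Level

Fix, before seeing the data, a finite function $g\ge0$ with $\int g\,\mathrm dP_X=1$. The choice $g\equiv1$ is always available. Define

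$$
d_j=(v-a_j)_+,\qquad
\Delta=\sum_{j=1}^n d_j\Big(b_j+\frac{d_j}{2}\Big),\qquad
G=\sum_{j=1}^N g(X_j).
$$

Here $d_j$ is the amount by which deleting point $j$ lowers the likelihood ratio of the test input. The corrected level is

$$
\widehat\alpha=\min\Big\{\alpha,\ \frac{\alpha vG-\Delta}{M}\Big\}. \tag{5}
$$

**Theorem 3.4.** *Let the data follow (1), with $\widetilde P_{X;D}\ll P_X$ for every $D$. For every $n$, every algorithm $\mathcal A$ and every $\alpha\in(0,1)$,*

$$
\mathbb P\{Y_N\in\widehat C_{\widehat\alpha}\}\ge1-2\alpha .
$$

The complete proof is in Appendices A.1 and A.2.

**Remark 3.5 (No feedback, no correction).** Under SCS, take $g=w$. Then $a_j=v$, $\Delta=0$ and $M=vG$, so $\widehat\alpha=\alpha$ exactly. Theorem 3.4 therefore contains the JAW guarantee of Prinster et al. (2022) and, when $w\equiv1$, the jackknife+ guarantee for i.i.d. data. The factor 2 cannot be improved even in that last case (Barber et al., 2021).

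**Remark 3.6 (Cost).** Apart from $g$, formula (5) uses only numbers that JAW-FCS already computes. The price is paid in width, since $\widehat C_{\widehat\alpha}\supseteq\widehat C_\alpha$. For a very unstable design such as (3), the corrected interval can be all of $\mathbb R$. Theorem 4.2 gives conditions under which the correction vanishes asymptotically.

## 4. Further Guarantees Under Stable Feedback

### 4.1. Uniform Stability

The original interval has a finite-sample guarantee when no single observation changes the design distribution by much.

**Theorem 4.1.** *In the setting of Theorem 3.4, suppose that for some $\kappa\ge1$,*

$$
\kappa^{-1}w(x;D)\le w(x;D\cup\{z\})\le\kappa\,w(x;D)
$$

*for all $x$, all $z$ and all $D$ of size $n-1$. Then*

$$
\mathbb P\{Y_N\in\widehat C_\alpha\}\ge1-2\kappa^4\alpha .
$$

The proof is in Appendix A.3. For a design proportional to $\exp(\lambda\widehat\mu_D)$, suppose that adding one observation changes every prediction by at most $\varepsilon$. Then the numerator and the normalizing constant each change by a factor of at most $e^{\lambda\varepsilon}$, so the hypothesis holds with $\kappa=e^{2\lambda\varepsilon}$.

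### 4.2. Average Stability

Let $\mathbb E_0$ denote expectation when all points are i.i.d. from $P_X\times P_{Y|X}$, and put

$$
\varepsilon_m=\mathbb E_0\big|w(X_{m+1};Z_{1:m})-w(X_{m+1};Z_{1:m-1})\big| .
$$

This is twice the expected total variation distance between successive design distributions.

**Theorem 4.2.** *In the setting of Theorem 3.4, suppose that $w\le W$ for a constant $W$ and that $\varepsilon_m\to0$. With $g\equiv1$, we have $\widehat\alpha\to\alpha$ in probability as $n\to\infty$. Moreover,*

$$
\liminf_{n\to\infty}\mathbb P\{Y_N\in\widehat C_\alpha\}\ge1-2\alpha .
$$

The proof is in Appendix A.4.

## 5. Conclusion

Absolute continuity alone gives JAW-FCS no positive coverage bound that holds for all sample sizes. Replacing $\alpha$ by the level (5) gives coverage $1-2\alpha$ for every FCS model satisfying that assumption, with no additional fits and a short proof.

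The correction requires exactly known, normalized likelihood ratios, and we have not studied its width empirically. The source paper's two computational relaxations are meant to reduce to JAW-FCS when $K=n$, so the counterexample bears on them as well. We have not corrected them here.

## References

Anonymous. Efficient distribution-free predictive inference for standard and feedback covariate shift. Manuscript submitted to ICML. (The source paper.)

Barber, R. F. and Tibshirani, R. J. Unifying different theories of conformal prediction. arXiv:2504.02292, 2025.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. Predictive inference with the jackknife+. *The Annals of Statistics*, 49(1):486–507, 2021.

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. Conformal prediction beyond exchangeability. *The Annals of Statistics*, 51(2):816–845, 2023. See Lemma 2 and Appendix E.4 of arXiv:2202.13415.

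Bhattacharyya, A., Zhang, B., and Barber, R. F. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200, 2026.

Fannjiang, C., Bates, S., Angelopoulos, A. N., Listgarten, J., and Jordan, M. I. Conformal prediction under feedback covariate shift for biomolecular design. *Proceedings of the National Academy of Sciences*, 119(43):e2204569119, 2022.

Gasparin, M. Jackknife+: new insights, extensions and merging. arXiv:2612.13491, 2026.

Harrison, M. T. Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 99(1):57–69, 2012.

Prinster, D., Liu, A., and Saria, S. JAWS: Auditing predictive uncertainty under covariate shift. *Advances in Neural Information Processing Systems*, 35, 2022.

Prinster, D., Saria, S., and Liu, A. JAWS-X: Addressing efficiency bottlenecks of conformal prediction under standard and feedback covariate shift. *International Conference on Machine Learning*, PMLR 202, 2023.

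Rogers, W. H. and Wagner, T. J. A finite sample distribution-free performance bound for local discrimination rules. *The Annals of Statistics*, 6(3):506–514, 1978.

Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. Conformal prediction under covariate shift. *Advances in Neural Information Processing Systems*, 32, 2019.

## A. Proofs

### A.1. Preliminaries

**(a) Notation for pairs.** For $i,j\in\{1,\dots,N\}$, let $D_{ij}=D_{ji}$ be the multiset $\{Z_k:k\le N,\ k\ne i,j\}$. When $i=j$, only one point is removed. Put

$$
w_{ij}=w(X_i;D_{ij}),\qquad v_i=w_{ii},\qquad
I_{ij}=\mathbb 1\big\{|Y_i-\widehat\mu_{D_{ij}}(X_i)|\le|Y_j-\widehat\mu_{D_{ij}}(X_j)|\big\}.
$$

Then $I_{ij}+I_{ji}\ge1$. In the notation of Section 2.2,

$$
v_N=v,\qquad w_{Nj}=a_j,\qquad w_{jN}=b_j,\qquad I_{Nj}=\mathbb 1\{L_j\le Y_N\le U_j\}.
$$

**(b) The miscoverage event.** For any $\beta<1$,

$$
Y_N\notin\widehat C_\beta\quad\Longrightarrow\quad\sum_{j=1}^N a_jb_jI_{Nj}\le\beta M. \tag{6}
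$$

This is vacuous for $\beta\le0$. For $\beta>0$, if $Y_N$ is above the upper endpoint, the indices with $U_j\ge Y_N$ have normalized weight at most $\beta$. If $Y_N$ is below the lower endpoint, the same holds for the indices with $L_j\le Y_N$.

**Lemma A.1.** *Let $c_{ij}\ge0$ and $T\ge0$ be finite functions of $(Z_1,\dots,Z_N)$. Suppose that permuting the data permutes the indices of $c$ in the same way and leaves $T$ unchanged. If $c_{ij}+c_{ji}\ge v_iv_j$ for all $i,j$, then under (1),*

$$
\mathbb P\Big\{\sum_{j=1}^N c_{Nj}\le Tv_N\Big\}\le\frac{2\,\mathbb E_0[T]}{N}, \tag{7}
$$

*where $\mathbb E_0$ treats all $N$ points as i.i.d. from $P_X\times P_{Y|X}$.*

*Proof.* Let $S=\{i:\sum_{j=1}^N c_{ij}\le Tv_i\}$ and $s=\sum_{i\in S}v_i$. Then

$$
s^2\le\sum_{i,j\in S}(c_{ij}+c_{ji})\le2\sum_{i\in S}\sum_{j=1}^N c_{ij}\le2Ts,
$$

so $s\le2T$. The law (1) has density $v_N$ with respect to the i.i.d. law, and the i.i.d. law is invariant under permutations. Hence

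$$
\mathbb P\{N\in S\}=\mathbb E_0\big[v_N\mathbb 1\{N\in S\}\big]=\frac{\mathbb E_0[s]}{N}\le\frac{2\,\mathbb E_0[T]}{N}.\qquad∎
$$

### A.2. Proof of corrected coverage (Theorem 3.4)

We must show that $\mathbb P\{Y_N\notin\widehat C_{\widehat\alpha}\}\le2\alpha$. Put $d_{ij}=(v_i-w_{ij})_+$, and define

$$
c_{ij}=w_{ij}w_{ji}I_{ij}+d_{ij}\Big(w_{ji}+\frac{d_{ij}}2\Big),\qquad T=\alpha G .
$$

These are nonnegative and have the symmetry required by Lemma A.1. Also $\mathbb E_0[T]=\alpha N$.

*Step 1: The pair inequality.* Since $I_{ij}+I_{ji}\ge1$ and $\tfrac12(d_{ij}^2+d_{ji}^2)\ge d_{ij}d_{ji}$,

$$
c_{ij}+c_{ji}\ \ge\ (w_{ij}+d_{ij})(w_{ji}+d_{ji})\ \ge\ v_iv_j . \tag{8}
$$

*Step 2: Connection to the interval.* We have $d_{Nj}=d_j$ for $j\le n$ and $d_{NN}=0$. If $Y_N\notin\widehat C_{\widehat\alpha}$, then (6) and (5) give

$$
\sum_{j=1}^N c_{Nj}=\sum_{j=1}^N a_jb_jI_{Nj}+\Delta\ \le\ \widehat\alpha M+\Delta\ \le\ \alpha vG=Tv_N .
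$$

By (7), this event has probability at most $2\alpha$. ∎

### A.3. Proof of coverage under uniform stability (Theorem 4.1)

The hypothesis gives $\kappa^{-1}v_i\le w_{ij}\le\kappa v_i$ for all $i,j$. If $Y_N\notin\widehat C_\alpha$, then by (6),

$$
\sum_j v_Nv_jI_{Nj}\le\kappa^2\sum_j a_jb_jI_{Nj}\le\kappa^2\alpha M\le\kappa^4\alpha\,v_N\sum_j v_j .
$$

Apply Lemma A.1 with $c_{ij}=v_iv_jI_{ij}$ and $T=\kappa^4\alpha\sum_jv_j$. Since $\mathbb E_0[v_j]=1$ for each $j$, the miscoverage probability is at most $2\kappa^4\alpha$. ∎

### A.4. Proof of coverage under average stability (Theorem 4.2)

*Step 1: Reduction to an average of weights.* Put

$$
\rho=\frac1N\sum_{j=1}^n\frac{|a_j-v|}{v},\qquad \bar b=\frac1N\sum_{j=1}^N b_j .
$$

Because (1) has density $v$ with respect to the i.i.d. law, $\mathbb E[\rho]\le\varepsilon_n\to0$. Since $b_j\le W$ and $d_j\le W$,

$$
0\le\frac{\Delta}{Nv}\le\frac32W\rho,\qquad\Big|\frac{M}{Nv}-\bar b\Big|\le W\rho .
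$$

Here $G=N$. By (5), the convergence $\widehat\alpha\to\alpha$ follows once $\bar b\to1$ in probability.

*Step 2: Convergence of the average.* We use a leave-one-out variance calculation in the style of Rogers & Wagner (1978). The variables $b_1,\dots,b_n$ depend only on the training data. Each has mean 1 and variance at most $W$.

For distinct $j,k\le n$, let $D$ be the training set without points $j$ and $k$. Put $b_j'=w(X_j;D)$ and $b_k'=w(X_k;D)$. Given the training points other than $Z_j$, both $b_j$ and $b_j'$ have mean 1, while $b_k'$ is fixed. The same holds with $j$ and $k$ interchanged. Thus the pairs $(b_j,b_k')$, $(b_j',b_k)$ and $(b_j',b_k')$ are each uncorrelated, and

$$
\operatorname{Cov}(b_j,b_k)=\mathbb E\big[(b_j-b_j')(b_k-b_k')\big]\le W\varepsilon_{n-1}.
$$

The variance of $n^{-1}\sum_{j\le n}b_j$ is therefore at most $W/n+W\varepsilon_{n-1}$, which tends to zero. As $b_N\le W$, we conclude that $\bar b\to1$ in probability.

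*Step 3: Connection to the uncorrected interval.* Fix $\gamma\in(\alpha,1)$, and let $\widehat\gamma$ be the level (5) with $\gamma$ in place of $\alpha$. If $\widehat\gamma\ge\alpha$, then $\widehat C_{\widehat\gamma}\subseteq\widehat C_\alpha$. Theorem 3.4 gives

$$
\mathbb P\{Y_N\notin\widehat C_\alpha\}\le2\gamma+\mathbb P\{\widehat\gamma<\alpha\}.
$$

The last term tends to zero by Steps 1 and 2. Let $\gamma\downarrow\alpha$. ∎

### A.5. The counterexample with exponential tilting (Remark 3.3)

Fix $n$, $\alpha$ and $\eta$ in (3). For $t\in(0,1)$ and $\lambda>2\log(3/t)$, define

$$
\widetilde P^{\,t}_{X;D}=(1-t)\widetilde P_{X;D}+tP_X,\qquad
\widehat\mu_D(x)=\lambda^{-1}\log\widetilde P^{\,t}_{X;D}(\{x\}).
$$

This design is proportional to $\exp(\lambda\widehat\mu_D)$, and its likelihood ratios lie in $[t,3]$. Since $|\widehat\mu_D|<1/2$, every training point with $X_j=0$ has $L_j,U_j\in(-1,1)$.

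Consider a sample with $X_N=h(Z_{1:n})$ and $q<\alpha$, as in the proof of Theorem 3.1. As $t\to0$, the total normalized weight of the training points with $X_j=0$ tends to $1-q>1-\alpha$. For small $t$, both endpoints of $\widehat C_\alpha$ therefore lie in $(-1,1)$, and $Y_N$ is missed.

There are finitely many samples, and their probabilities converge to those under (3). Hence (4) holds for the tilted model up to an additive error that tends to zero with $t$. ∎
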